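# Repeated Demands Can Raise the Rate of Decentralized Multi-access Coded Caching by a Factor Approaching N/M

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies repeated demands in the decentralized multi-access coded caching system of Dutta, Thomas and Rajan. Each of $c$ caches stores an uncoded random fraction $\gamma=M/N$ of each of $N$ files, and every set of $r$ caches serves $L$ users. For distinct demands, the optimal delivery rate equals the generalized independence number of an index coding problem. For every fixed $r\ge2$, $L\ge1$ and $0<\gamma<1$, we construct demands on $O((\log c)^{r-1})$ files for which the two quantities separate. As $c\to\infty$, the optimal rate over all delivery schemes, linear or not, tends to $L((1-\gamma)/\gamma)^r$, which is also the limit for distinct demands. The generalized independence number tends to only $\gamma$ times this value, and this smaller rate suffices to serve any choice of one requester per file. For $r=2$ and $L=1$, no demand vector gives a ratio above $2/\gamma$. In that case we also show that the worst-case rate with $N$ files and many caches approaches its limit exponentially fast in $N$.

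**Index Terms:** Coded caching, decentralized caching, index coding, multi-access coded caching, repeated demands.

## I. Introduction

Coded caching lowers the peak load of a broadcast link by storing content near the users, so that one transmission can serve several requests [1]. The caches are filled in a prefetching phase, which may be centralized [1] or decentralized [2], and the requests are served in a delivery phase. In multi-access coded caching, each user reads several caches [3].

In the combinatorial topology, every set of $r$ caches has its own users. A centralized scheme for it was given in [4], proved optimal under uncoded placement for $N\ge K$ in [5], where $K$ is the number of users, and improved with coded placement in [6]. Dutta, Thomas and Rajan [7] treated decentralized prefetching. They proved that their delivery scheme is optimal among linear schemes for distinct demands, by constructing a generalized independent set of matching size.

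This system has $K=L\binom cr$ users, so requests will often repeat. For $r=L=1$, Yu, Maddah-Ali and Avestimehr [8] determined the effect of repetition. Choose one requester of each requested file and call these users *leaders*. The other users can then be served at no extra cost, and the acyclic index coding bound [9] is tight. The same bound is the standard converse in multi-access systems. For example, [10] reports schemes within $1.1\%$ of it on small irregular topologies. It is known to be loose by polynomial factors on specially constructed index coding instances [11]. Those constructions choose the side information freely, whereas here it is fixed by random prefetching.

We show that both conclusions of [8] fail by an unbounded factor once $r\ge2$. Write $\gamma=M/N$, $q=1-\gamma$ and $R_\infty=L(q/\gamma)^r$. All results concern the prefetching of [7] with file size tending to infinity. The contributions are as follows.

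- We define *hierarchical demands*. For them, every set of leaders can be served at rate $\gamma R_\infty$, and the normalized generalized independence number is at most $\gamma R_\infty$. Both bounds are asymptotically tight (Theorem 1).
- For these demands, serving all users requires rate $R_\infty-o(1)$ as $c\to\infty$, when $r\ge2$, $L$ and $\gamma$ are fixed and the hierarchy has $\lfloor\frac12\log_2c\rfloor$ levels. This holds for nonlinear schemes too (Theorem 2 and Corollary 1). Thus the scheme of [7] is asymptotically optimal for these demands, while its converse technique misses a factor $N/M$.
- For $L=1$, we bound the worst-case rate with $N$ files from both sides. For $r=2$ and $c\to\infty$, its distance from $R_\infty$ is $e^{-\Theta(N)}$. Generalized independent sets leave a distance of at least $e^{-O(\sqrt N)}$ (Theorem 3).
- For $r=2$ and $L=1$, the factor $N/M$ is the largest possible up to a factor of two (Theorem 4).

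The converse uses the polymatroid formulation of index coding [11], [12] and the averaging argument behind Shearer's lemma [13]. Its use of submodularity resembles the alignment chain arguments of [14], [15]. For $r=2$, the demand pattern is the first-difference coloring familiar from the Erdős–Hajnal stepping-up lemma [16]. The new step is a recursion that exchanges two caches on opposite sides of a split in a binary tree.

Section II gives the model and the demands. Section III gives the scheme for the leaders, and Section IV proves the converse. Section V treats arbitrary demands, and Section VI concludes.

*Notations:* $[k]=\{1,\ldots,k\}$, and $\binom ab=0$ for $0\le a<b$. The $t$-th exterior power of a vector space $E$ is $\bigwedge^tE$. We repeatedly use $\sum_{i\ge0}\binom ikz^i=z^k/(1-z)^{k+1}$ for $0<z<1$.

## II. System Model and Preliminaries

The server holds $N$ independent uniform files $W^1,\ldots,W^N$ of $F$ bits each. The caches are labeled $0,\ldots,c-1$, where $c\ge r\ge2$. Each cache independently stores a uniformly random fraction $\gamma\in(0,1)$ of each file. Let $W^f_S$ consist of the bits of file $f$ stored exactly in the caches of $S$. With probability tending to one,

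$$|W^f_S|=\mu(S)F+o(F),\qquad \mu(S)=\gamma^{|S|}q^{c-|S|}.$$

As in [7], we fix such a placement and let $F\to\infty$ before any other limit. Subfiles of equal nominal size are padded to equal length.

A user is a pair $(T,\ell)$, where $T$ is a set of $r$ caches and $\ell\in[L]$. It reads the contents $Z_T$ of these caches and requests file $d(T,\ell)$. The user is *inside* a set $U$ of caches if $T\subseteq U$. A subfile $W^f_S$ *avoids* $U$ if $S\cap U=\emptyset$. The subfiles of one file that avoid $U$ have total size $q^{|U|}F+o(F)$.

Let $R^*(\mathbf d)$ be the infimum of all $R$ such that a transmission of $RF+o(F)$ bits lets every user decode with vanishing error probability. No linearity is assumed. Dividing by $K$ gives the per user rate of [7], so ratios of rates are the same in either normalization.

For every $S$ with $|S|\ge r$ and every $\ell\in[L]$, the scheme of [7] sends

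$$Y_{S,\ell}=\bigoplus_{T\subseteq S,\ |T|=r}W^{d(T,\ell)}_{S\setminus T}.\tag{1}$$

A user inside $S$ knows all terms except its own, so the scheme works for every demand vector. Since $Y_{S,\ell}$ has normalized length $(q/\gamma)^r\mu(S)$,

$$R^*(\mathbf d)\le L(q/\gamma)^r\sum_{|S|\ge r}\mu(S)\le R_\infty.\tag{2}$$

The middle expression tends to $R_\infty$ as $c\to\infty$.

### A. Review of Index Coding

A set of bits is a *generalized independent set* [17], [7] if each of its nonempty subsets contains a bit requested by a user who knows no bit of that subset. Let $\alpha(\mathbf d)$ be the limit superior, as $F\to\infty$, of the largest size of such a set divided by $F$.

Suppose that users with cache sets $T_1,\ldots,T_m$ request distinct files. For each $i$, take the bits of the $i$-th file that avoid $T_1\cup\cdots\cup T_i$. Together these form a generalized independent set, so

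$$\alpha(\mathbf d)\ge\sum_{i=1}^m q^{|T_1\cup\cdots\cup T_i|}.\tag{3}$$

By the acyclic bound [9], the same sum is a lower bound on the rate needed to serve just these $m$ users. The next lemma limits what this method can prove.

**Lemma 1.** Suppose that, for every $j\ge1$, the users inside any set of at most $j$ caches request at most $m(j)$ distinct files. Then
$$\alpha(\mathbf d)\le\gamma\sum_{j\ge1}m(j)q^j.$$

*Proof:* Apply the definition repeatedly to list a generalized independent set as $x_1,x_2,\ldots$, where $x_i$ is requested by a user with cache set $T_i$ who knows none of $x_i,x_{i+1},\ldots$.

For each file $f$ that occurs in the list, let $i$ be its first position and put $U_f=T_1\cup\cdots\cup T_i$. All listed bits of $f$ avoid $U_f$. The sets $U_f$ are nested, and $f$ is requested inside $U_f$. Hence at most $m(j)$ files have $|U_f|\le j$. Up to $o(1)$, the normalized size of the list is at most
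$$\sum_fq^{|U_f|}=\gamma\sum_{j\ge1}q^j\,\bigl|\{f:|U_f|\le j\}\bigr|\le\gamma\sum_{j\ge1}m(j)q^j.\qquad\blacksquare$$

### B. Hierarchical Demands

For $i\ge1$, a *class of depth $i$* is a residue class modulo $2^{i-1}$. It has two *halves*, which are residue classes modulo $2^i$. A nonempty set $U$ of caches *splits* a class if it meets both halves.

Let $\beta(U)$ be the set of classes split by $U$, and let $n_i(U)$ be the number of residues of $U$ modulo $2^i$. Exactly $n_i(U)-n_{i-1}(U)$ classes of depth $i$ belong to $\beta(U)$. Therefore

$$|\beta(U)|=|U|-1,\qquad \beta(T)\subseteq\beta(U)\ \text{ for }T\subseteq U.\tag{4}$$

Fix $s\ge1$. The *signature* of an $r$-set $T$ is the multiset
$$\sigma(T)=\{\min(\operatorname{depth}(\nu),s):\nu\in\beta(T)\}.$$
It is one of the
$$N_s=\binom{s+r-2}{r-1}$$
multisets of size $r-1$ from $[s]$. Assume $N\ge LN_s$, and label $LN_s$ of the files by pairs $(\sigma,\ell)$. The *hierarchical demand* $\mathbf d_s$ is defined by
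$$d_s(T,\ell)=(\sigma(T),\ell).$$

For distinct caches $u,v$, let $\delta(u,v)$ be the least $i$ with $u\not\equiv v\pmod{2^i}$.

**Example 1.** Let $r=2$ and $L=1$. The user $\{u,v\}$ requests file $\min(\delta(u,v),s)$. For $s=3$, it requests file 1 if $u-v$ is odd, file 2 if $u-v\equiv2\pmod4$, and file 3 otherwise.

**Lemma 2.** Under $\mathbf d_s$, the users inside a set of $j\ge1$ caches request at most $L\binom{j-1}{r-1}$ distinct files.

*Proof:* Let $U$ be the set. For $T\subseteq U$, the signature is determined by $\beta(T)$. By (4), this is an $(r-1)$-subset of the $(j-1)$-set $\beta(U)$. $\blacksquare$

### C. Combs

Let $b=\lfloor\log_2c\rfloor$ and $V=\{0,\ldots,2^b-1\}$. For $\Lambda=\{\lambda_1<\cdots<\lambda_{j-1}\}\subseteq[b]$, a *$\Lambda$-comb* is a tuple $(u_1,\ldots,u_j)\in V^j$ such that
$$\delta(u_a,u_{a'})=\lambda_a\qquad\text{for all }a<a'.$$
An $\emptyset$-comb is a single cache of $V$.

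**Lemma 3.** Let $(u_1,\ldots,u_j)$ be a uniformly random $\Lambda$-comb, with $j\ge2$.

1. The tuple $(u_1,\ldots,u_{j-1})$ is a uniform $(\Lambda\setminus\{\lambda_{j-1}\})$-comb. Given this tuple, $u_j$ is uniform on a set of $2^{b-\lambda_{j-1}}$ caches.
2. Exchanging the last two entries preserves the distribution.
3. If $\Lambda\subseteq[s]$ and $a_1<\cdots<a_r$, then $\sigma(\{u_{a_1},\ldots,u_{a_r}\})=\{\lambda_{a_1},\ldots,\lambda_{a_{r-1}}\}$.

*Proof:* Given the shorter comb, exactly $2^{b-\lambda_{j-1}}$ caches $v\in V$ satisfy $\delta(u_{j-1},v)=\lambda_{j-1}$. Each also satisfies $\delta(u_a,v)=\lambda_a$ for $a<j-1$, because $\lambda_a<\lambda_{j-1}$. This proves part 1 and shows that combs exist. The defining conditions are symmetric in the last two entries, which gives part 2. In part 3, the set splits a class of each of the listed depths, and by (4) it splits no others. $\blacksquare$

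## III. Delivery Scheme for the Leaders

This section shows that hierarchical demands are cheap to serve when each file has only one requester.

### A. An Independence Property

Let $E=\mathbb F_2^c/\langle\mathbf 1\rangle$ be the space of binary functions on the caches modulo constants. Its dimension is $c-1$. Let $e_v\in E$ be the indicator of cache $v$, and put $e_S=\bigwedge_{v\in S}e_v$. No signs arise over $\mathbb F_2$.

For $T=\{v_1,\ldots,v_r\}$, the linear forms $x\mapsto x(v_1)+x(v_k)$, $2\le k\le r$, are well defined on $E$. Let $D_T$ be the composition of the contractions by these forms. On $\bigwedge^{r-1}E$ it is a determinant. Thus $D_T(x_1\wedge\cdots\wedge x_{r-1})=1$ exactly when the restrictions of $\mathbf 1,x_1,\ldots,x_{r-1}$ form a basis of $\mathbb F_2^T$.

Each contraction is a derivation that kills $e_v$ for $v\notin T$. Hence

$$D_T(\eta\wedge e_S)=D_T(\eta)\,e_S\qquad\text{for }\eta\in\textstyle\bigwedge^{r-1}E,\ \ S\cap T=\emptyset.\tag{5}$$

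**Lemma 4.** Let $\mathcal T$ be a family of $r$-sets with distinct signatures. There are $\eta_T\in\bigwedge^{r-1}E$, $T\in\mathcal T$, such that $D_T(\eta_T)=1$ and $D_T(\eta_{T'})=0$ for distinct $T,T'\in\mathcal T$.

*Proof:* For each class $\nu$, let $\chi_\nu$ be the indicator of one fixed half of $\nu$. Put $z_T=\bigwedge_{\nu\in\beta(T)}\chi_\nu$.

We first show that $D_T(z_T)=1$. Consider a half of a class $\nu$, and suppose that this half meets $T$. If $T$ does not split $\nu$, its indicator agrees on $T$ with that of $\nu$. Otherwise its indicator is $\chi_\nu$, or the indicator of $\nu$ minus $\chi_\nu$. By induction on the depth, $\mathbf 1$ and the $\chi_\nu$ with $\nu\in\beta(T)$ span the restrictions to $T$ of all class indicators. They therefore span $\mathbb F_2^T$.

Now suppose that $D_T(z_{T'})=1$. Take $\mathbf 1$ together with the $\chi_\nu$ for which $\nu\in\beta(T')$ has depth at most $i$. These $n_i(T')$ functions are independent on $T$ and constant on residue classes modulo $2^i$. Hence $n_i(T')\le n_i(T)$ for all $i$.

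Distinct signatures give distinct sequences $(n_i)_i$. Order $\mathcal T$ by a linear extension of the coordinatewise order on these sequences. The matrix $[D_T(z_{T'})]$ is then triangular with unit diagonal. Its inverse gives the $\eta_T$ as linear combinations of the $z_T$. $\blacksquare$

### B. Delivery Algorithm and Transmission Rate

Take any set of users with pairwise distinct requests under $\mathbf d_s$. For each $\ell$, those with second coordinate $\ell$ form a family $\mathcal T_\ell$ with distinct signatures. Choose the $\eta_T$ for this family by Lemma 4. For $0\le t\le c-r$, the server sends the coordinates of

$$X_{t,\ell}=\sum_{T\in\mathcal T_\ell}\ \sum_{|S|=t}(\eta_T\wedge e_S)\otimes W_S^{d_s(T,\ell)}\tag{6}$$

in a basis of $\bigwedge^{t+r-1}E$. Each coordinate is an XOR of subfiles of equal length.

**Theorem 1.** Let $r\ge2$ and $N\ge LN_s$. Under $\mathbf d_s$, every set of users with pairwise distinct requests can be served by a binary linear scheme of rate at most $\gamma R_\infty$. Moreover, $\alpha(\mathbf d_s)\le\gamma R_\infty$.

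If $2^s\le c$, there is such a set of users for which the sum in (3) is at least
$$L\sum_{j=r}^{s+1}\binom{j-2}{r-2}q^j,$$
and this tends to $\gamma R_\infty$ as $s\to\infty$.

*Proof:* User $(T,\ell)$ removes from (6) all terms with $S\cap T\ne\emptyset$ and applies $D_T$. By (5) and Lemma 4, it obtains
$$\sum_{|S|=t,\ S\cap T=\emptyset}e_S\otimes W_S^{d_s(T,\ell)}.$$
The vectors $e_v$ with $v\notin T$ are independent in $E$, so the $e_S$ in this sum are independent. The user therefore recovers all its missing subfiles. The rate is
$$L\sum_{t=0}^{c-r}\binom{c-1}{t+r-1}\gamma^tq^{c-t}=\frac{Lq^r}{\gamma^{r-1}}\sum_{k=r-1}^{c-1}\binom{c-1}{k}\gamma^kq^{c-1-k}\le\gamma R_\infty.$$

Lemmas 1 and 2 give
$$\alpha(\mathbf d_s)\le\gamma L\sum_{j\ge1}\binom{j-1}{r-1}q^j=\gamma R_\infty.$$

Finally, fix an $[s]$-comb $(u_1,\ldots,u_{s+1})$. For each $\{a_1<\cdots<a_{r-1}\}\subseteq[s]$, select the $L$ users of the set $\{u_{a_1},\ldots,u_{a_{r-1}},u_{a_{r-1}+1}\}$. Their requests are distinct by Lemma 3. Order them by $a_{r-1}$. There are $L\binom{j-2}{r-2}$ users with $a_{r-1}=j-1$, and they and all earlier users are inside $\{u_1,\ldots,u_j\}$. This gives the stated sum, whose limit is $Lq^r/\gamma^{r-1}$. $\blacksquare$

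## IV. Optimal Rate When All Users Are Served

We now show that no scheme serving all users of $\mathbf d_s$ can do much better than (1).

### A. Entropy Inequalities

Fix a sequence of schemes of rate $R$ for $\mathbf d_s$, with transmission $Y$. For a set $B$ of subfile indices $(f,S)$, let $W_{B^c}$ denote all subfiles outside $B$, and define
$$g(B)=\lim_{F\to\infty}\frac1F H(Y\mid W_{B^c}),\qquad g(B\mid C)=g(B\cup C)-g(C).$$
There are finitely many sets $B$, so all these limits exist along a subsequence. Clearly $0\le g(B)\le R$.

**Lemma 5.**

1. For $x=(f,S)$, we have $0\le g(\{x\}\mid C)\le\mu(S)$. For every $B$, the quantity $g(B\mid C)$ is nonincreasing in $C$.
2. Suppose that all subfiles in $B$ avoid $T$, and that a user with cache set $T$ requests $f$. Removing the subfiles of $f$ from $B$ decreases $g(B)$ by exactly $\sum_{(f,S)\in B}\mu(S)$.

*Proof:* For disjoint $B'$ and $C$, independence of the subfiles gives

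$$g(B'\mid C)=\sum_{(f,S)\in B'}\mu(S)-\lim\frac1F H\bigl(W_{B'}\mid Y,W_{(B'\cup C)^c}\bigr).\tag{7}$$

Take $B'=\{x\}$ with $x\notin C$. The last entropy term lies in $[0,\mu(S)]$ and is nondecreasing in $C$. Also $g(\{x\}\mid C)=0$ if $x\in C$. Adding the elements of $B$ one at a time proves part 1.

For part 2, let $B'$ be the part of $B$ in file $f$, and let $C=B\setminus B'$. The conditioning in (7) then includes $Y$ and $Z_T$, so the last term vanishes by Fano's inequality. $\blacksquare$

The next lemma is a Shearer-type inequality. Deleting the contents of a random cache from a set of subfiles preserves nearly a fraction $q$ of its contribution to $g$.

**Lemma 6.** Let $B$ and $C$ be sets of subfile indices, where $B$ involves at most $m$ files. Let $u$ be uniform on a set $A$ of caches, and put $B^u=\{(f,S)\in B:u\notin S\}$. Then
$$\mathbb E\,g(B^u\mid C)\ge q\,g(B\mid C)-\frac{m}{4\sqrt{|A|}}.$$

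*Proof:* List $B$ as $x_i=(f_i,S_i)$, and put $\xi_i=g(\{x_i\}\mid C\cup\{x_1,\ldots,x_{i-1}\})$. Then $\sum_i\xi_i=g(B\mid C)$. By Lemma 5,
$$0\le\xi_i\le\mu(S_i),\qquad g(B^u\mid C)\ge\sum_{i:\,u\notin S_i}\xi_i.$$
Writing $p(S)=|S\cap A|/|A|$, we get
$$\mathbb E\,g(B^u\mid C)\ge\sum_i\xi_i\bigl(1-p(S_i)\bigr)\ge q\,g(B\mid C)-m\sum_S\mu(S)\bigl(p(S)-\gamma\bigr)^+.$$
Under $\mu$, the variable $p(S)$ has mean $\gamma$ and variance $\gamma q/|A|$. The last sum is half its mean absolute deviation, so it is at most $1/(4\sqrt{|A|})$. $\blacksquare$

### B. The Exchange Recursion

Assume $2^s\le c$, so that $s\le b$. The *height* of file $(\sigma,\ell)$ is the largest element of $\sigma$. For $h\in[s+1]$, let $B_h(U)$ index the subfiles that avoid $U$ and belong to labeled files of height at least $h$. For $1\le j\le h\le s+1$, define
$$x_h(j)=\min_{\Lambda\subseteq[h-1],\ |\Lambda|=j-1}\ \mathbb E\,g\bigl(B_h(\{u_1,\ldots,u_j\})\bigr),$$
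where $(u_1,\ldots,u_j)$ is a uniform $\Lambda$-comb. Also put
$$x_h(0)=g(B_h(\emptyset)),\qquad \varepsilon_h=\tfrac14LN_s\,2^{(h-b)/2}.$$

**Lemma 7.** For $1\le j\le h\le s$,

$$(1+q)\,x_h(j)\ge q\,x_h(j-1)+x_{h+1}(j+1)+L\binom{j-1}{r-2}q^{j+1}-\varepsilon_h.\tag{8}$$

*Proof:* Let $\Lambda$ attain the minimum defining $x_h(j)$. Draw a uniform $(\Lambda\cup\{h\})$-comb $(u_1,\ldots,u_{j-1},u,w)$, and set
$$U=\{u_1,\ldots,u_{j-1}\},\qquad P=B_h(U\cup\{u\}),\qquad Q=B_h(U\cup\{w\}).$$

By Lemma 3, deleting either $u$ or $w$ leaves a uniform $\Lambda$-comb. Deleting both leaves a uniform comb with $j-1$ entries, or the empty set if $j=1$. Hence

$$\mathbb E\,g(P)=\mathbb E\,g(Q)=x_h(j),\qquad \mathbb E\,g(B_h(U))\ge x_h(j-1).\tag{9}$$

By part 1 of Lemma 5,
$$g(P)-g(P\cap Q)=g(P\mid P\cap Q)\ge g(P\mid Q).$$
Condition on $u_1,\ldots,u_{j-1},w$. Then $B_h(U)$ and its subset $Q$ are fixed, while $u$ is uniform on a set of $2^{b-h}$ caches. Since $P=B_h(U)^u$, Lemma 6 applies with $C=Q$. Averaging over the conditioning gives

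$$\mathbb E\,g(P)-\mathbb E\,g(P\cap Q)\ge q\bigl(\mathbb E\,g(B_h(U))-\mathbb E\,g(Q)\bigr)-\varepsilon_h.\tag{10}$$

It remains to bound $g(P\cap Q)$, where $P\cap Q=B_h(U\cup\{u,w\})$. Consider the users whose cache sets consist of $u$, $w$ and $r-2$ elements of $U$. By part 3 of Lemma 3, they request $L\binom{j-1}{r-2}$ distinct files, all of height exactly $h$.

Remove these files from $P\cap Q$ one at a time. By part 2 of Lemma 5, each removal decreases $g$ by $q^{j+1}$. The remaining set contains $B_{h+1}(U\cup\{u,w\})$. Therefore

$$\mathbb E\,g(P\cap Q)\ge x_{h+1}(j+1)+L\binom{j-1}{r-2}q^{j+1}.\tag{11}$$

Substituting (9) and (11) into (10) proves (8). $\blacksquare$

**Example 2.** Let $r=2$, $L=1$ and $s=2$, and let $c\to\infty$ so that the errors vanish. Using $x_h(0)\ge x_h(1)$ and $x_3(j)\ge0$, the recursion gives in turn
$$x_2(1)\ge q^2,\qquad x_2(2)\ge\frac{2q^3}{1+q},\qquad R\ge x_1(1)\ge q^2+\frac{2q^3}{1+q}.$$
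Lemma 1 gives $\alpha(\mathbf d_2)\le q^2+q^3$. So two files already give a strict separation.

### C. The Lower Bound

Put
$$\theta=\frac{2q}{1+q},\qquad \rho=\frac{4q}{(1+q)^2}=1-\Bigl(\frac{\gamma}{2-\gamma}\Bigr)^2.$$
These satisfy

$$0<\theta\le\rho<1,\qquad q\rho+\theta^2=(1+q)\theta\rho.\tag{12}$$

**Theorem 2.** Let $r\ge2$, $0<\gamma<1$, $N\ge LN_s$ and $c\ge\max(r,2^s)$. Then

$$R_\infty\Bigl(1-4\bigl(1+\tfrac1q\bigr)^{r-2}\rho^s\Bigr)-2LN_s\sqrt{\frac{2^s}{c}}\ \le\ R^*(\mathbf d_s)\ \le\ R_\infty.\tag{13}$$

*Proof:* The upper bound is (2). For the lower bound, define
$$a_j=\sum_{i\ge j}\binom{i}{r-1}q^{i+1}.$$
Since $r\ge2$, we have $a_0=a_1=(q/\gamma)^r$. For $j\ge1$, Pascal's identity gives
$$(1+q)a_j-qa_{j-1}-a_{j+1}=\left[\binom j{r-1}-\binom{j-1}{r-1}\right]q^{j+1}=\binom{j-1}{r-2}q^{j+1}.$$
By (8), the deficits $y_h(j)=La_j-x_h(j)$ therefore satisfy

$$(1+q)\,y_h(j)\le q\,y_h(j-1)+y_{h+1}(j+1)+\varepsilon_h.\tag{14}$$

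Monotonicity of $g$ gives $x_h(0)\ge x_h(1)$, so $y_h(0)\le y_h(1)$. Thus (14) with $j=1$ yields

$$y_h(1)\le y_{h+1}(2)+\varepsilon_h.\tag{15}$$

Let $A_0=L((1+q)/\gamma)^r$ and $\bar\varepsilon_h=\sum_{i=h}^s\varepsilon_i$. We claim that

$$y_h(j)\le A_0\,\theta^{j+1}\rho^{s+1-h}+\bar\varepsilon_h\qquad(1\le j\le h\le s+1).\tag{16}$$

We use downward induction on $h$ and, for each $h$, upward induction on $j$.

For $h=s+1$, put $z=q/\theta=(1+q)/2$. Since $x_{s+1}(j)\ge0$,
$$y_{s+1}(j)\le La_j\le L\theta^{j+1}\sum_{i\ge0}\binom i{r-1}z^{i+1}=L\theta^{j+1}\Bigl(\frac z{1-z}\Bigr)^r=A_0\theta^{j+1}.$$

For $h\le s$ and $j=1$, the claim follows from (15) and $\theta\le\rho$. For $j\ge2$, (14) and the induction hypotheses give
$$(1+q)\,y_h(j)\le A_0\,\theta^j\rho^{s-h}(q\rho+\theta^2)+(1+q)\bar\varepsilon_h.$$
By (12), this is (16).

Taking $h=j=1$, we obtain
$$R\ge x_1(1)\ge R_\infty-A_0\theta^2\rho^s-\bar\varepsilon_1.$$
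Here $A_0\theta^2=4(1+1/q)^{r-2}R_\infty$. Since $2^b>c/2$,
$$\bar\varepsilon_1\le\frac{LN_s\,2^{(s-b)/2}}{4(1-2^{-1/2})}\le2LN_s\sqrt{2^s/c}.$$
This proves (13). $\blacksquare$

**Corollary 1.** Fix $r\ge2$, $L\ge1$ and $0<\gamma<1$. Let $s=\lfloor\frac12\log_2c\rfloor$, $N\ge LN_s$ and $M=\gamma N$. Then $\mathbf d_s$ requests $O((\log c)^{r-1})$ files, and as $c\to\infty$,
$$R^*(\mathbf d_s)\to R_\infty,\qquad \alpha(\mathbf d_s)\to\gamma R_\infty,\qquad \frac{R^*(\mathbf d_s)}{\alpha(\mathbf d_s)}\to\frac NM.$$
The optimal rate for serving only the leaders, maximized over the choice of leaders, also tends to $\gamma R_\infty$.

*Proof:* We have $\rho^s\to0$ and $N_s\sqrt{2^s/c}\le N_sc^{-1/4}\to0$. Apply Theorems 1 and 2. For the last statement, extend the set of users constructed in Theorem 1 to a full set of leaders. $\blacksquare$

**Example 3.** Let $r=2$, $L=1$ and $M/N=0.1$. Any set of leaders can be served at rate $8.1$, and no generalized independent set proves more than $8.1$. The remaining users request no new file, yet they raise the optimal rate to $81-o(1)$.

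## V. Extension to Arbitrary Demands

In this section $L=1$. We first bound the saving that can be guaranteed when there are only $N$ files. We then show that the ratio in Corollary 1 is nearly the largest possible for $r=2$. Both arguments use random linear combinations, as in [2].

**Lemma 8.** Let $Y$ be a binary linear function of the files from which every user can decode with the help of its caches. If $H(Y\mid Z_T)\le RF+o(F)$ for all $T$, then rate $R$ is achievable.

*Proof:* Given $Z_T$, the value of $Y$ lies in a known coset of a fixed subspace of dimension $H(Y\mid Z_T)$. Take a random binary matrix with $\max_TH(Y\mid Z_T)+\lceil\log_2K\rceil+1$ rows. By the union bound, it is injective on all $K$ subspaces with positive probability. The server sends the product of one such matrix with $Y$. Every user then recovers $Y$, and hence its file. $\blacksquare$

### A. Worst-Case Rate with $N$ Files

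Let $R_N(c)=\max_{\mathbf d}R^*(\mathbf d)$, where the maximum is over all demand vectors on $N$ files.

**Theorem 3.** Let $L=1$, $r\ge2$ and $0<\gamma<1$. Let $s$ be the largest integer with $N_s\le N$, and let $J$ be the least integer with $\binom Jr>N$. Then

$$R_N(c)\le R_\infty\bigl(1-r\gamma^{r-1}q^N\bigr)\quad\text{for all }c\ge r,\tag{17}$$

$$\liminf_{c\to\infty}R_N(c)\ge R_\infty\Bigl(1-4\bigl(1+\tfrac1q\bigr)^{r-2}\rho^s\Bigr),\tag{18}$$

$$\alpha(\mathbf d)\le R_\infty-\gamma q^J\quad\text{for all }c\text{ and }\mathbf d.\tag{19}$$

*Proof:* Inequality (18) follows from Theorem 2 with $s$ fixed. For (19), apply Lemma 1 with $m(j)=\min\{N,\binom jr\}$. We have $\gamma\sum_j\binom jrq^j=R_\infty$, and the term $j=J$ loses at least $\gamma q^J$.

For (17), let $Y$ consist of the transmissions (1), and drop the index $\ell$. Fix a user $T$ requesting file $f$. Then
$$H(Y\mid Z_T)\le H(W^f\mid Z_T)+H(Y\mid Z_T,W^f).$$
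After normalization, the first term is $q^r=R_\infty\gamma^r$. We bound the second by grouping the $Y_S$ according to $S\cap T$.

If $T\subseteq S$, then $Y_S$ is determined by $Z_T$ and $W^f$. The $Y_S$ with $|S\cap T|\le r-2$ have total normalized length at most $R_\infty(1-\gamma^r-r\gamma^{r-1}q)$.

Now fix $P\subset T$ with $|P|=r-1$, and let $S=P\cup S'$ with $S'\cap T=\emptyset$. The unknown part of $Y_S$ is
$$X_{S'}=\bigoplus_{v\in S':\ d(P\cup\{v\})\ne f}W^{d(P\cup\{v\})}_{S'\setminus\{v\}}.$$
These are single-access transmissions, so they have the redundancy found in [8, Lemma 1]. We count it directly.

Work in the exterior algebra over $\mathbb F_2$ generated by $e_v$, $v\notin T$. For $i\ne f$, let $\omega_i$ be the sum of the $e_v$ with $d(P\cup\{v\})=i$. The nonzero $\omega_i$ have disjoint supports, and their number $k$ is at most $N-1$. With all sets taken outside $T$,
$$\sum_{|S'|=t}e_{S'}\otimes X_{S'}=\sum_{i\ne f}\ \sum_{|S''|=t-1}(\omega_i\wedge e_{S''})\otimes W^i_{S''}.$$
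The degree-$t$ part of the ideal generated by the $\omega_i$ has dimension $\binom{c-r}t-\binom{c-r-k}t$. Hence the joint normalized entropy of all the $X_{S'}$ is at most
$$\sum_{t\ge1}\left[\binom{c-r}t-\binom{c-r-k}t\right]\gamma^{t-1}q^{c-t+1}=R_\infty\gamma^{r-1}q\,(1-q^k).$$

There are $r$ choices of $P$, and $k\le N-1$ for each. Adding all contributions gives the right side of (17). Lemma 8 completes the proof. $\blacksquare$

**Remark 1.** For $r=2$ we have $s=N$. As $c\to\infty$, every limit point of the relative saving $1-R_N(c)/R_\infty$ lies between $2\gamma q^N$ and $4\rho^N$. For fixed $\gamma$, a library of $\Theta(\log(1/\epsilon))$ files is therefore necessary and sufficient to make this saving at most $\epsilon$.

Generalized independent sets also show that the worst-case saving vanishes as $N\to\infty$. By (19), however, they need $\Omega(\log^2(1/\epsilon))$ files to certify a saving of at most $\epsilon$. For general fixed $r$, (18) needs $O(\log^{r-1}(1/\epsilon))$ files, while generalized independent sets need $\Omega(\log^r(1/\epsilon))$.

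### B. The Largest Gap for Two Caches per User

**Theorem 4.** For $r=2$, $L=1$, every $c\ge2$ and every demand vector $\mathbf d$,
$$R^*(\mathbf d)\le\frac2\gamma\,\alpha(\mathbf d).$$
Consequently, for fixed $\gamma$, the supremum of $R^*(\mathbf d)/\alpha(\mathbf d)$ over $c$, $N$ and $\mathbf d$ lies in $[1/\gamma,\,2/\gamma]$.

*Proof:* Suppose that $m$ distinct files are requested. Apply Lemma 8 with $Y$ equal to these files, and also use (2). This gives
$$R^*(\mathbf d)\le\min\{mq^2,R_\infty\}=(q/\gamma)^2\min\{m\gamma^2,1\}.$$
Any $i$ users read at most $2i$ caches, so (3) gives
$$\alpha(\mathbf d)\ge\sum_{i=1}^mq^{2i}=\frac{q^2(1-q^{2m})}{\gamma(2-\gamma)}.$$

The function $x\mapsto1-q^{2x}$ is increasing and concave, and it vanishes at zero. At $x=\gamma^{-2}$ its value is at least $1-e^{-2/\gamma}\ge1-\gamma/2$. Hence
$$1-q^{2m}\ge(1-\gamma/2)\min\{m\gamma^2,1\}.$$
Combining the three displays gives $\alpha(\mathbf d)\ge\frac\gamma2R^*(\mathbf d)$. The lower bound on the supremum follows from Corollary 1. $\blacksquare$

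## VI. Conclusion

With at least two caches per user, the rate of decentralized multi-access coded caching is not determined by the leaders. For hierarchical demands with many caches and levels, users who only repeat existing requests raise the optimal rate by a factor approaching $N/M$. The scheme of [7] is then asymptotically optimal among all delivery schemes, although the generalized independence number is smaller by the same factor. For $r=2$ and $L=1$, this gap is the largest possible up to a factor of two.

This paper does not determine the largest gap for $r\ge3$, or the exact exponential rate in Remark 1. The construction also relies on repeated requests, so it does not settle the problem in [7] of distinct demands with an arbitrary user-to-cache association.
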